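# The detection boundary for a few outlying covariance matrices among many

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the detection of $K=\lceil q^{1-\beta}\rceil$ outlying covariance matrices, $1/2<\beta\le1$, among $q$ normal populations of dimension $p$, each observed $n$ times. The other populations share an unknown covariance matrix $\Sigma$, and the outliers follow an inverse Wishart law with mean $\Sigma$. When $q\to\infty$, $n=O(p)$ and $\log q=p^{o(1)}$, we find the exact detection boundary for tests that do not know the eigenvectors of $\Sigma$, and one test that attains it. Neither the eigenvalues of $\Sigma$ nor the ratio $p/(nq)$ is restricted. They enter through a single number, given in the proportional limit by a cubic integral of the sample spectral density. If $p=O(nq)$, this number is bounded away from zero for every $\Sigma$, and the critical sample size for one outlier of fixed relative size has order $\sqrt{\log q}$. If $p\asymp n$, the boundary is also minimax over arbitrary outliers at a given relative Frobenius distance.

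## 1 Introduction

Pooling data across populations often requires a common covariance matrix. When there are many populations, the assumption may fail for only a few of them. This paper asks how large such a failure must be before it can be detected.

Mei, Wang and Yao [16] developed many-sample covariance tests for $q\to\infty$ and $p\asymp n$, and took the search for a needle in a haystack as their main numerical example. With $K$ outliers, their equality test needs a squared Frobenius distance of larger order than $\sqrt q/K$. They give no lower bound for other tests. Their theory also assumes bounded population eigenvalues, and it does not cover the full dimension of their genomic data, where $p$ exceeds the total sample size $N=nq$.

The other related work falls into three groups.

(a) *Covariance testing.* Many-sample tests appear also in [5, 17]. For one sample and a known null matrix, Cai and Ma [1] found the minimax Frobenius rate, and Hansen, Ploberger and Tong [8] found the power envelope against dense random alternatives.

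(b) *Sparse mixtures.* Ingster [9] and Donoho and Jin [7] obtained the detection boundary for normal means. Cai and Wu [2] treated general mixtures of independent observations with a known null law.

(c) *Spectral shrinkage.* The rules of Stein [22] and Ledoit and Péché [11] were developed further in [6, 12, 14]. Shrinkage was used to increase the power of mean tests in [13, 19].

We show that the outlier problem has the same boundary as a sparse mixture of $\chi^2_d$ and $(1+\theta\kappa)\chi^2_d$, where $d=n(n+1)/2$. Here $\kappa$ is the relative size of an outlier, and $\theta$ is the fraction of the signal that survives when $\Sigma$ is unknown. The result holds for normal data and inverse Wishart outliers, with $n=O(p)$ and $\log q=p^{o(1)}$. The test needs no knowledge of $\Sigma$, $\kappa$ or $K$, while the lower bound applies to tests that know everything about the model except the eigenvectors of $\Sigma$. For $p\asymp n$, the requirement $\sqrt q/K$ is replaced by an exact multiple of $\sqrt{\log q}$, and arbitrary outliers are allowed. To our knowledge, no sharp boundary was available for this problem.

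The chi-square boundary itself is of the type treated in [2]. The difficulty is the reduction to it. When $p$ is comparable to $N$ or larger, $\Sigma$ cannot be estimated consistently, and integrating out its eigenvectors makes the populations dependent. We write the second moment of the likelihood ratio with two posterior copies of these eigenvectors, a standard device for planted models. This gives a Haar integral, which we compare with a normal integral up to a relative error. The overlap of the two copies is computed from a shrinkage inequality that holds for every $\Sigma$.

Section 2 gives the model, the test and the results. All proofs are in the appendices.

## 2 Detection of outlying covariance matrices

### 2.1 Basic settings and assumptions

Let $X_1,\dots,X_q$ be independent $p\times n$ matrices, where $X_i$ has independent $\mathcal N(0,\Sigma_i)$ columns. Unknown means can be removed at the cost of replacing $n$ by $n-1$. Put $N=nq$ and $L=\log q$. The null hypothesis is
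$$H_0:\ \Sigma_1=\dots=\Sigma_q=\Sigma,$$
where $\Sigma$ is an unknown positive definite matrix. Write $\Delta_i=\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}-I$.

**Assumption 1.** $q\to\infty$, $n=O(p)$ and $L=p^{o(1)}$. Also $K=\lceil q^{1-\beta}\rceil$ for a fixed $\beta\in(1/2,1]$.

**Assumption 2.** Under $H_1$, a set $S$ of $K$ populations is drawn uniformly. For $i\notin S$, $\Sigma_i=\Sigma$. For $i\in S$, the matrices $\Sigma_i^{-1}$ are independent Wishart $W_p(\nu+p+1,\Sigma^{-1}/\nu)$, with $\nu$ an integer. The ratio $\kappa=p/\nu$ satisfies
$$\kappa\to\kappa_0\in[0,\infty),\qquad \frac{n^2\kappa^2}{8L}\to\rho\in(0,\infty).$$

An outlier thus has $\mathbb E\Delta_i=0$ and $\mathbb E\|\Delta_i\|_F^2\sim\kappa p$.

The *risk* of a test is the sum of its two error probabilities at $O\Sigma O^{\mathsf T}$, averaged over a Haar orthogonal matrix $O$. For an orthogonally invariant test, such as ours, the averaging has no effect.

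### 2.2 The cost of an unknown common covariance matrix

Let $X$ be a $p\times N$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Put $r=\min(p,N)$ and $m=\max(p,N)$. Let $\lambda_1>\dots>\lambda_r$ be the positive eigenvalues of $XX^{\mathsf T}$, with unit eigenvectors $U_k$. Set $a_k=\lambda_kU_k^{\mathsf T}\Sigma^{-1}U_k$ for $k\le r$, and $a_k=0$ for $r<k\le N$. Define
$$\theta_N(\Sigma)=\frac1{pN^2}\,\mathbb E\sum_{k=1}^N(a_k-p)^2 .$$

We estimate $a_k$ by a smoothed form of Stein's rule [22], in the spirit of [12]. With $s_{kl}=\log(\lambda_k/\lambda_l)$, let
$$\hat h_k=\sum_{l\le r,\ l\ne k}\Big\{\coth\frac{s_{kl}}2-\frac{2}{s_{kl}(1+ms_{kl}^2)}\Big\}.$$
For $k\le r$, let $\xi_k$ be $m+\hat h_k$ truncated to the interval $m\pm8\sqrt{mr}$. Let $\xi_k=0$ for $k>r$. With $\bar\xi$ the mean of the $N$ weights, put
$$\hat\theta=\frac1{pN^2}\sum_{k=1}^N(\xi_k-\bar\xi)^2.$$

**Proposition 2.1.** *Let $r\to\infty$, and let $\Sigma$ be any sequence of positive definite matrices.*

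*(a) $\|\xi-a\|^2/(pN^2)\to0$ and $\hat\theta-\theta_N(\Sigma)\to0$ in probability.*

*(b) $\theta_*(p/N)-o(1)\le\theta_N(\Sigma)\le1+o(1)$, where $\theta_*(y)=1-y+y^2/3$ for $y\le1$ and $\theta_*(y)=1/(3y)$ for $y\ge1$.*

*(c) Suppose $p/N\to y\in(0,\infty)$ and the spectral distribution of $\Sigma$ converges to a probability law on $(0,\infty)$. Let $f$ be the density on $(0,\infty)$ of the limiting spectral distribution of $X^{\mathsf T}X/N$. Then*
$$\theta_N(\Sigma)\to\theta_*(y)+\frac{4\pi^2}{3y}\int_0^\infty x^2f(x)^3\,dx .$$

The integral is a multiplicative analogue of Voiculescu's free Fisher information [24]. The limit is $1$ for $\Sigma=I$. By (b), $\theta_N(\Sigma)\to1$ whenever $p=o(N)$.

### 2.3 Test statistic

We first assign a score $T_i$ to each population.

**Case I: $p/n\le\min(\sqrt p,e^{\sqrt L})$.** Split the populations at random into batches with sizes between $b$ and $2b$, where $b=\lceil L^{10}(1+p/n)\rceil$. For a matrix $Z$ with columns $z_1,\dots,z_n$, consider the statistic of [1, 4],
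$$H(Z)=\frac1{2np}\sum_{j\ne l}{\rm tr}\{(z_jz_j^{\mathsf T}-I)(z_lz_l^{\mathsf T}-I)\}.$$
Let $W_i=\sum X_jX_j^{\mathsf T}$, summed over the other members of the batch of $i$. Let $\gamma$ be the median of ${\rm tr}W^{-1}/{\rm tr}W^{-2}$ for a standard Wishart matrix $W$ with the same degrees of freedom. Define $T_i$ as $H(\gamma^{1/2}W_i^{-1/2}X_i)$ minus its null median. Its null law does not depend on $\Sigma$.

**Case II: $p/n>\min(\sqrt p,e^{\sqrt L})$.** Use one batch if $q\le2Lp/n$. Otherwise use batches with sizes between $Lp/n$ and $3Lp/n$. Apply Section 2.2 to the pooled data $X$ of each batch. Let $V$ be the orthogonal matrix of eigenvectors of $X^{\mathsf T}X$, and put
$$M=\frac{V\,{\rm diag}(\xi_k-\bar\xi)\,V^{\mathsf T}}{\sqrt{2p\max(\hat\theta,1/L)}} .$$
With $M_{ii}$ the $n\times n$ diagonal block of population $i$, define
$$T_i=T(M_{ii}),\qquad T(G)=\frac{\|G\|_F^2-d}{\sqrt{2d}},\qquad d=\frac{n(n+1)}2 .$$

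The scores are combined by a smoothed version of higher criticism [7]. Let $f_t(x)=(1+e^{-L(x-t)})^{-1}$, and let $\Pi_t$ be the null expectation of $\sum_if_t(T_i)$. In Case II this expectation is conditional on the sample eigenvalues, so it is an integral over Haar matrices $V$. In neither case does it involve $\Sigma$. Reject $H_0$ if
$$\sum_{i=1}^qf_t(T_i)>\Pi_t+e^{\sqrt L}\sqrt{\Pi_t}\quad\text{for some integer }t\in[1,L].\tag{2.1}$$

### 2.4 Power and optimality of the test

Suppose $\theta_N(\Sigma)\to\theta_0$, as always holds along subsequences. Define
$$\Lambda(\alpha)=-\frac{2\rho}{\kappa_0^2}\Big[(\alpha-1)\log(1+\theta_0\kappa_0)+\log\{1-(\alpha-1)\theta_0\kappa_0\}\Big].$$
This is read as $+\infty$ if $(\alpha-1)\theta_0\kappa_0\ge1$, and as $\rho\theta_0^2\alpha(\alpha-1)$ if $\kappa_0=0$. Put
$$\beta^*=\min_{1\le\alpha\le2}\frac{1+\Lambda(\alpha)}{\alpha}.$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $\theta_N(\Sigma)\to\theta_0$.*

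*(a) If $\beta<\beta^*$, or if $\beta=1$ and $\Lambda'(1)>1$, the risk of the test (2.1) tends to $0$.*

*(b) If $\beta>\beta^*$, every test has risk at least $1-o(1)$, even if it depends on $K$, $\nu$ and the eigenvalues of $\Sigma$. This includes the case $\beta=1$, $\Lambda'(1)<1$.*

In Case I, which contains the regime $p\asymp n$, the inverse Wishart outliers are least favorable. Let $\rho^*(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$.

**Theorem 2.3.** *Let Assumption 1 hold in Case I, and fix $\rho>0$. Consider all alternatives in which $K$ populations satisfy*
$$\|\Delta_i\|_F^2\ge\frac{2p}{n}\sqrt{2\rho\log q}$$
*and the others have covariance matrix $\Sigma$. If $\rho>\rho^*(\beta)$, both error probabilities of (2.1) tend to $0$, uniformly over $\Sigma$ and these alternatives. If $\rho<\rho^*(\beta)$, the size plus the largest type II error of any test is at least $1-o(1)$, even when $\Sigma$ is known.*

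**Example 2.1 (Dimension comparable to the sample size).** Let $\Sigma=I$ and $p/n\to c\in(0,\infty)$. Suppose the outliers have bounded operator norm and a common squared distance $D$ from $\Sigma$. By Theorem 4.4 of [16], the equality test of that paper has power tending to one only if $D/q^{\beta-1/2}\to\infty$. The minimax threshold is $D=2c\sqrt{2\rho^*(\beta)\log q}$.

**Example 2.2 (A single outlier).** For $K=1$, the boundary in Theorem 2.2 is
$$n^2\{\theta_0\kappa-\log(1+\theta_0\kappa)\}=4\log q .$$
For fixed $\kappa$ and $\theta_0>0$, the critical sample size is therefore a constant multiple of $\sqrt{\log q}$.

**Example 2.3 (Singular pooled covariance matrix).** Let $p/N\to y>1$. Every affine invariant statistic is then almost surely constant. Nevertheless $\theta_0\ge1/(3y)$, however ill-conditioned $\Sigma$ is. If $\kappa_0=0$, the boundary is $\theta_0^2\rho=\rho^*(\beta)$. Ignorance of $\Sigma$ thus multiplies the critical squared distance by $1/\theta_0\le3y$.

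**Remark 2.1.** No claim is made on the boundary itself, or for non-normal data or unequal sample sizes. In Case II the power is averaged over the outlier law of Assumption 2. The lower bounds apply also to tests of proportionality, but the test (2.1) is for equality only.

## Appendix A: Auxiliary lemmas

Write $\xi\prec\zeta$ if for every $D$ there is a $C$ with $\mathbb P(|\xi|>L^C\zeta)\le\exp(-L^D)$ for large $q$. For deterministic quantities this means $|\xi|\le L^C\zeta$. An event is *negligible* if its probability is $O(q^{-D})$ for every $D$. Let $\varepsilon=K/q$, and let $A^\circ$ denote the traceless part of a matrix $A$. We pass to subsequences when convenient.

A smooth function $\psi$ is *tame* if
$$(\sup\psi)_+\prec1,\qquad \sup_x\,(1+x_+)(|\psi'(x)|+|\psi''(x)|)\prec1 .$$
For example, $\log f_t$ is tame if $t\prec1$. For tame $\psi$, the map $G\mapsto\psi(T(G))$ has Lipschitz constant $\prec1$.

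We use the following standard facts.

- A polynomial $P$ of degree $j$ in normal variables satisfies $\mathbb P(|P|>x\|P\|_2)\le C\exp(-cx^{2/j})$. We refer to this as hypercontractivity [10].
- The singular values of an $m\times r$ standard normal matrix, $m\ge r$, lie in $\sqrt m\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$. We also use Gaussian concentration, the Gaussian Poincaré inequality and the Hanson–Wright inequality; see [10, 23].
- On $SO(N)$, ${\rm Var}\,g\le CN^{-1}\mathbb E|\nabla g|^2$. If $g$ is $1$-Lipschitz, then $\mathbb P(|g-\mathbb Eg|>x)\le2e^{-cNx^2}$ [15].

Our statistics are unchanged when a row of $V$ changes sign, so Haar measure on $O(N)$ may be replaced by that on $SO(N)$.

### A.1 Normal comparison with relative error

A random matrix $\tau$ is a Stein kernel for a random vector $W$ if $\mathbb E\langle W,\nabla g(W)\rangle=\mathbb E\langle\tau,\nabla^2g(W)\rangle$ for smooth $g$. The first lemma is the usual interpolation argument [18], combined with Gronwall's inequality.

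**Lemma A.1.** *Let $W$ have Stein kernel $\tau$, and let $\Gamma\sim\mathcal N(0,\mathsf C)$. Let $\Phi>0$ be bounded, with two bounded derivatives. Suppose that a random variable $\Xi$ satisfies $|\langle\tau-\mathsf C,\nabla^2\Phi(x)\rangle|\le\Xi\,\Phi(x)$ for all $x$. Then, for $0<\delta\le1$,*
$$\mathbb E\Phi(W)=e^{O(\delta)}\mathbb E\Phi(\Gamma)+O\big(\sup\Phi\cdot\mathbb E[\Xi;\Xi>\delta]\big).$$

*Proof.* Take $\Gamma$ independent of the other variables, and put $W_t=\sqrt tW+\sqrt{1-t}\,\Gamma$. Then
$$\Big|\frac d{dt}\mathbb E\Phi(W_t)\Big|=\tfrac12\big|\mathbb E\langle\tau-\mathsf C,\nabla^2\Phi(W_t)\rangle\big|\le\delta\,\mathbb E\Phi(W_t)+\sup\Phi\cdot\mathbb E[\Xi;\Xi>\delta].$$
Integrate over $[0,1]$. ∎

**Lemma A.2.** *Let $V$ be Haar of order $N=nb$. Let $S$ be a set of $k$ of the $b$ diagonal blocks, with $L^Ck/\sqrt b\to0$ for every $C$. Let $A_1,A_2,A_3$ be deterministic traceless symmetric matrices with $\|A_j\|^2\prec N$. Put $M_j=VA_jV^{\mathsf T}$ and $c_{jl}=2\,{\rm tr}(A_jA_l)/N^2$.*

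*Let $(\Gamma_{1i},\Gamma_{2i},\Gamma_{3i})$, $i\in S$, be independent centered normal triples of symmetric $n\times n$ matrices, with covariance $(c_{jl})\otimes I_d$ for the Frobenius inner product. For uniformly tame $\psi_{ji}$ there is $\delta\prec k/\sqrt b$ such that*
$$\mathbb E\exp\sum_{j,i}\psi_{ji}(T(M_{j,ii}))=e^{O(\delta)}\,\mathbb E\exp\sum_{j,i}\psi_{ji}(T(\Gamma_{ji}))+O(e^{-L^2}).$$

*Proof.* Use the Laplacian on $SO(N)$ built from the elementary antisymmetric matrices. The entries of $M_j$ are eigenfunctions with eigenvalue $-2N$. Hence the blocks $(M_{j,ii})$ have a Stein kernel, namely the Gram matrix of their gradients divided by $2N$. On symmetric block diagonal matrices $D,D'$ supported on $S$, it equals $N^{-1}\langle[M_j,D],[M_l,D']\rangle$. Therefore
$$\tau_{jl}(D,D')-c_{jl}\langle D,D'\rangle=\frac2N\big[{\rm tr}\{D(M_jM_l)^\circ D'\}-{\rm tr}(DM_jD'M_l)\big].\tag{A.1}$$

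Let $\Phi=e^\phi$ be the function in the statement. Then $\nabla^2\Phi/\Phi$ is $\nabla\phi\otimes\nabla\phi$ plus, for each $(j,i)$, the term
$$\psi_{ji}''\,\nabla T\otimes\nabla T+\sqrt{2/d}\,\psi_{ji}'I_d .$$
Each block of $\nabla\phi$ has Frobenius norm $\prec1$, and $\psi_{ji}''|\nabla T|^2\prec1$. For an orthonormal basis $(E_a)$ of the symmetric $n\times n$ matrices,
$$\sum_aE_a^2=\tfrac{n+1}2I,\qquad\sum_a{\rm tr}(E_aGE_aG)=\tfrac12\{({\rm tr}G)^2+\|G\|_F^2\}.$$
By (A.1), we can take $\Xi$ to be $L^C$ times a sum of boundedly many terms of the form
$$\sum_{i\in S}\big\{\|B_{ii}\|+|{\rm tr}B_{ii}|+({\rm tr}B_{ii})^2/n\big\}+k\|B_{SS}\|^2 .$$
Here $B=VB_0V^{\mathsf T}$, with $B_0$ deterministic, ${\rm tr}B_0=0$ and $\|B_0\|\le1$.

A net argument gives $\mathbb E\|B_{ii}\|\le C/\sqrt b$ and $\mathbb E\|B_{SS}\|\le C\sqrt{k/b}$. The Poincaré inequality gives $\mathbb E({\rm tr}B_{ii})^2\le C/b$. The three functions $\|B_{SS}\|$, $\sum\|B_{ii}\|$ and $\{\sum({\rm tr}B_{ii})^2\}^{1/2}$ have Lipschitz constants $C$, $C\sqrt k$ and $C\sqrt n$. Thus, for every $x>0$, with probability at least $1-Ce^{-x}$,
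$$\Xi\le L^C\frac{k}{\sqrt b}\Big(1+\frac xk\Big).$$
Since $\log\sup\Phi\le kL^C$, Lemma A.1 applies with $\delta$ equal to this bound at $x=kL^{C'}$, for a large $C'$. ∎

### A.2 The limiting sparse mixture

Consider two models for a single score $T$.

- *Chi-square model* ($\theta_0>0$). Here $d+\sqrt{2d}\,T$ is $\chi_d^2$ under $P_0$ and $(1+u)\chi^2_d$ under $P_1$, with $u\sim\theta_0\kappa$.
- *Normal model* ($\kappa_0=0$, $\theta_0=1$). Here $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$, with $\mu\sim\sqrt{2\rho L}$.

The likelihood ratio in the first model is
$$\ell_u(T)=(1+u)^{-d/2}\exp\frac{u(d+\sqrt{2d}\,T)}{2(1+u)}.$$
In both models, the likelihood ratio $\ell$ satisfies $\log\ell=(c_1+o(1))\sqrt L\,T-(c_0+o(1))L$ for positive constants $c_0,c_1$. Direct integration gives $\mathbb E_0\ell^\alpha=q^{\Lambda(\alpha)+o(1)}$ wherever $\Lambda$ is finite.

**Lemma A.3.** *Under the conditions of Theorem 2.2(a), there are $c>0$ and integers $t\in[1,L]$, not depending on the choice of $u$ or $\mu$, with the following property. Put $\pi_0=P_0(T>t-c\sqrt L)$ and $\pi_1=P_1(T>t+c\sqrt L)$.*

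- *If $\beta<\beta^*$, then $K\pi_1\ge q^c(1+\sqrt{q\pi_0})$ for large $q$.*
- *If $\beta=1$ and $\Lambda'(1)>1$, then $\pi_1\to1$ and $q\pi_0\le q^{-c}$ for large $q$.*

*Proof.* Let $\alpha^*$ attain $\beta^*$. Put $x=\Lambda'(\alpha^*)$ and $I=\alpha^*x-\Lambda(\alpha^*)$. The monotone function $x+(1-I)/\alpha$ has the same value and derivative at $\alpha^*$ as $(1+\Lambda(\alpha))/\alpha$. It is therefore also minimized on $[1,2]$ at $\alpha^*$. If $\beta<\beta^*$, its values at $1$ and $2$ give
$$1-\beta+x-I>\max\{0,(1-I)/2\}.$$
Under the law proportional to $\ell^{\alpha^*}P_0$, we have $L^{-1}\log\ell\to x$ in probability. Changing measure, for each $\delta>0$,
$$P_1\{\ell\ge q^{x-\delta}\}\ge q^{x-I-\delta-o(1)},\qquad P_0\{\ell\ge q^{x-3\delta}\}\le q^{-I+6\delta+o(1)}.$$
Take $\delta$ small, and let $t$ be the integer nearest to the score at which $\ell=q^{x-2\delta}$. If $\Lambda'(1)>1$, then $\alpha^*=1$ and $I=x>1$, and the same choice works. ∎

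**Lemma A.4.** *Let $P_0$ and $Q$ be the laws of a regular and an outlying sample, and let $\ell=dQ/dP_0$. Suppose $1+\Lambda(\alpha)<\alpha\beta$ for some $\alpha\in(1,2]$. Suppose also that $\mathbb E_0[\ell^\alpha;\mathcal G]\le q^{\Lambda(\alpha)+o(1)}$, where $\mathcal G^c$ is negligible under $Q$. Then the total variation distance between $H_0$ and $H_1$ tends to $0$.*

*Proof.* Put $\chi=1_{\mathcal G}/(1+\varepsilon\ell)$. Let $\mathcal L$ be the average over $S$ of $\prod_{i\in S}\ell_i\chi_i$. It is at most the likelihood ratio of the whole sample. For $x>0$,
$$\frac x{1+x}\le x^{\alpha-1},\qquad\frac1{(1+x)^2}\le x^{\alpha-2}.\tag{A.2}$$
Hence $1-\mathbb E_0\ell\chi=o(1/K)$, and $\Upsilon=\mathbb E_0\ell^2\chi^2$ satisfies $K\varepsilon\Upsilon\to0$. Thus $\mathbb E_0\mathcal L\to1$. For independent sets $S,S'$,
$$\mathbb E_0\mathcal L^2\le\mathbb E(1+\Upsilon)^{|S\cap S'|}\le(1+\varepsilon\Upsilon)^K\to1.\tag{A.3}$$
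So $\mathcal L\to1$ in $L^1$, and the likelihood ratio does too. ∎

### A.3 The law of an outlying sample

Let $Z=\Sigma^{-1/2}X_i$, $Y=Z^{\mathsf T}Z-pI_n$ and $G=Y/\sqrt{2p}$. Let $P_0$ and $Q$ be the laws of $Z$ for a regular and an outlying population. Put $\omega=\nu+p=p(1+\kappa)/\kappa$.

Integrating out the Wishart matrix shows that $Q$ has density proportional to $\det(I+Y/\omega)^{-(\omega+n+1)/2}$. Hence $\ell=dQ/dP_0$ satisfies
$$\log\ell={\rm const}+\frac{\|Y\|_F^2-2(n+1){\rm tr}Y}{4\omega}+{\rm tr}\,g(Y),\tag{A.4}$$
where $g(0)=0$ and $|g'(x)|\le C(n|x|+x^2)/\omega^2$ for $|x|\le\omega/2$.

**Lemma A.5.** *Under $Q$, $\|\Delta_i\|\le C\sqrt\kappa$ with probability at least $1-2e^{-cp}$, and ${\rm tr}\Delta_i\prec1$. Under both $P_0$ and $Q$,*
$$\|G\|+|{\rm tr}G|\prec\sqrt n,\qquad T(G)\prec1 .$$
*If $\kappa\to0$, then $\|\Delta_i\|_F^2\sim\kappa p$ under $Q$ outside a negligible event.*

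*Proof.* Write $I+\Delta_i=\nu W^{-1}$, with $W$ standard Wishart. The singular value bounds give the first claim. On that event, ${\rm tr}\Delta_i$ agrees with an $O(1)$-Lipschitz function of the underlying normal matrix. It has mean zero and variance $2p(\nu+p)/\{(\nu+1)(\nu-2)\}$, so its median is bounded. Hence ${\rm tr}\Delta_i\prec1$.

Condition on such a $\Delta_i$. The Hanson–Wright inequality bounds ${\rm tr}Y$ and, with a net, $\|Y\|$. Also
$$\mathbb E\|Y\|_F^2=n(n+1){\rm tr}\{(I+\Delta_i)^2\}+n({\rm tr}\Delta_i)^2,$$
$${\rm Var}\|Y\|_F^2\le C\,\mathbb E\|Z\|^2\|Y\|_F^2\prec n^2p^2 .$$
Since $n\kappa\prec1$, hypercontractivity gives $T(G)\prec1$.

If $\kappa\to0$, then $\|\Delta_i\|_F^2\sim\|W/\nu-I\|_F^2$. The latter polynomial has mean $\sim\kappa p$ and, by the Poincaré inequality, standard deviation $O(\kappa)$. Apply hypercontractivity again. ∎

## Appendix B: Proof of Proposition 2.1

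In this appendix vectors have $r$ coordinates. Put $s_k=\log\lambda_k$, $w_k=a_k-m$ and $h_k=\sum_{l\ne k}\coth(s_{kl}/2)$. The $a_k$ are the diagonal entries of an $r\times r$ matrix with the same eigenvalues as a $W_r(m,I)$ matrix. Hence
$$\mathbb E\sum_kw_k=0,\qquad\mathbb E\|w\|^2\le mr(r+1),\qquad\mathbb E\max_ka_k^2\le Cm^2 .$$

**Step 1: integration by parts.** The joint density of $s$ and $(U_k)$ is proportional to
$$\prod_{k<l}(\lambda_k-\lambda_l)\prod_k\lambda_k^{(m-r+1)/2}e^{-a_k/2},$$
which vanishes on the boundary. Integration by parts in $s$ gives
$$\mathbb E\langle\phi,w-h\rangle=2\,\mathbb E\,{\rm div}_s\phi\tag{B.1}$$
for the smooth vector fields $\phi$ used below. Taking $\phi=w$ yields $\mathbb E\|w\|^2=2mr+\mathbb E\langle w,h\rangle$.

Let $B_{kl}=U_k^{\mathsf T}\Sigma^{-1}U_l$. Integration by parts along rotations of the pair $(U_k,U_l)$ gives
$$\mathbb E[B_{ll}-B_{kk}\mid\lambda]=(\lambda_k-\lambda_l)\,\mathbb E[B_{kl}^2\mid\lambda]\ge0,\qquad k<l.$$
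With $\bar a=\mathbb E[a\mid\lambda]$, this implies
$$\bar a_k-\bar a_l\le(\bar a_k+\bar a_l)\tanh(s_{kl}/2)\le(\bar a_k+\bar a_l)s_{kl}/2,\qquad k<l.\tag{B.2}$$

**Step 2: smoothing.** For $\eta>0$ let $\varphi(s)=2s/(s^2+\eta^2)$, and put
$$h_k^0=\sum_{l\ne k}\frac2{s_{kl}},\qquad u_k=\sum_l\varphi(s_{kl}),\qquad v=h-h^0,\qquad\hat h=u+v .$$
For $\eta=m^{-1/2}$ this is the vector $\hat h$ of Section 2.2.

The function $\coth(s/2)-2/s$ is smooth, odd and increasing. Symmetrizing over pairs therefore shows that $\langle v,u\rangle$ and $\langle v,h^0-u\rangle$ are nonnegative. So is ${\rm div}\,v$. Since $\varphi'(s)=2\int_0^\infty xe^{-\eta x}\cos(sx)\,dx$, we also have
$$\sigma:=\sum_{k,l}\varphi'(s_{kl})={\rm div}\,u+2r/\eta^2\ge0 .$$

Let $P$ be the Cauchy density of scale $\eta/2$, and write
$$g(x)=\sum_l\frac1{x+i\eta/2-s_l}=R(x)-i\pi\varrho(x),\qquad\varrho(x)=\sum_lP(x-s_l).$$
Contour integration gives $\int g^3=0$, so
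$$J:=4\int\varrho R^2=\frac{4\pi^2}3\int\varrho^3 .$$
The imaginary part of the partial fraction expansion of $g^2$ is the identity
$$\sum_lh_l^0P(x-s_l)=2\varrho R+\varrho'.$$
Moreover $u_k=2(P*R)(s_k)$. Multiplying the identity by $2R$ and integrating, and separately applying Jensen's inequality, we obtain
$$\langle h^0,u\rangle=J-\sigma,\qquad\|u\|^2\le J.\tag{B.3}$$

**Step 3: the error bound.** Equation (B.1) with $\phi=u$ gives $\mathbb EJ\le\mathbb E\langle u,w\rangle+4r/\eta^2$. As $2\langle u,w\rangle\le J+\|w\|^2$,
$$\mathbb EJ\le mr(r+1)+8r/\eta^2.\tag{B.4}$$
Next use (B.1) with $\phi=w$ and $\phi=\hat h$, together with (B.3). This gives
$$\begin{aligned}&\mathbb E\big[\|w-\hat h\|^2+(J-\|u\|^2)+\sigma+\langle v,h^0-u\rangle+2\,{\rm div}\,v\big]\\&\qquad=2mr+4r/\eta^2+\mathbb E\langle w,h^0-u\rangle .\end{aligned}\tag{B.5}$$
All five terms on the left are nonnegative. By (B.2), the last expectation is at most $\mathbb E[\Theta\max_ka_k]$, where
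$$\Theta=\sum_{k,l}\frac{\eta^2}{s_{kl}^2+\eta^2}=\pi\eta\int\varrho^2\le C\eta\sqrt{rJ}.$$

Take $\eta=\zeta/\sqrt m$ with $1\le\zeta\le\sqrt r$. By (B.4), the right side of (B.5) is at most $C\zeta mr^{3/2}$. In particular,
$$\mathbb E\|w-\hat h\|^2\le C\zeta mr^{3/2}.\tag{B.6}$$
With probability tending to one, all $|w_k|\le8\sqrt{mr}$, so truncation only reduces the error. Since $mr^2\le pN^2$, the choice $\zeta=1$ proves the first half of (a).

**Step 4: the value of $\theta_N$.** For any three distinct indices, the cyclic sum of $\coth(s_{kl}/2)\coth(s_{kj}/2)$ is $1$, and that of $1/(s_{kl}s_{kj})$ is $0$. Thus $\|h\|^2-\|h^0\|^2=r^3/3+O(r^2)$. Also
$$\|\hat h\|^2=\|u\|^2+\|h\|^2-\|h^0\|^2-2\langle v,h^0-u\rangle .$$
It follows from (B.5) and (B.6) that
$$\mathbb E\big|\|w\|^2-J-r^3/3\big|\le Cmr^2(\zeta/\sqrt r)^{1/2}.\tag{B.7}$$
Since $\theta_N=(1-p/N)_++\mathbb E\|w\|^2/(pN^2)$ and $J\ge0$, part (b) follows.

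The $\lambda_k$ are the positive eigenvalues of a sum of $r$ independent rank-one matrices. These come from the columns of $X$, or from its rows in the eigenbasis of $\Sigma$. Replacing one term changes the eigenvalue counting function by at most one, and hence changes $\varrho$ by at most $C/\eta$ pointwise. Since $(\int\varrho^2)^2\le CrJ$, the Efron–Stein inequality gives
$${\rm Var}\,J\le Cr^2\eta^{-2}\,\mathbb EJ\le C(mr^2)^2/\zeta^2 .$$
Taking $\zeta=r^{1/4}$ in (B.7), we get $\|w\|^2-\mathbb E\|w\|^2=o_P(mr^2)$. Together with (B.6) and $\sum w_k=O_P(\sqrt{pN})$, this completes (a).

For (c), the spectral distribution of $X^{\mathsf T}X/N$ converges almost surely to a law with an atom $(1-y)_+$ at zero and a density $f$ on $(0,\infty)$ [20, 21]. Put $f_1(s)=e^sf(e^s)$. For fixed $\eta$, bounded convergence gives
$$\mathbb EJ/N^3\to\frac{4\pi^2}3\int(P*f_1)^3 .$$
Let $\eta\to0$ in (B.7). By Fatou's lemma and Young's inequality, the integral tends to $\int f_1^3=\int x^2f^3$. ∎

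## Appendix C: Proof of Theorem 2.3 and of Theorem 2.2 in Case I

Here $n$ exceeds every power of $L$, $b=q^{o(1)}$, $\kappa_0=0$ and $\theta_0=1$. The conditions in Theorem 2.2(a) and (b) reduce to $\rho>\rho^*(\beta)$ and $\rho<\rho^*(\beta)$.

**Step 1: the null law of $H$.** For a standard normal matrix $Z$, the variable $H(Z)$ lies in the fourth Wiener chaos. Thus $\tau=|\nabla H|^2/4$ is a Stein kernel, and $\mathbb E\tau=\mathbb EH^2=(1-1/n)(1+1/p)$.

The Hessian of $H$ has norm at most $C(\|Z\|^2+n)/(np)$. As in [3], the Poincaré inequality gives ${\rm Var}\,\tau=O(n^{-2})$, so $\tau-1\prec1/n$. By Lemma A.1, for tame $\psi$ and a standard normal $\zeta$,
$$\mathbb Ee^{\psi(H)}=(1+o(1))\,\mathbb Ee^{\psi(\zeta)}+O(e^{-L^2}).\tag{C.1}$$

**Step 2: the effect of whitening.** By invariance take $\Sigma=I$. Suppose the other members of the batch of $i$ are regular. Let $\Delta=\Delta_i$ be either zero or as in Theorem 2.3. Put
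$$\mu=\frac{n\|\Delta\|_F^2}{2p},\qquad y=\frac p{nb},\qquad B_0=\gamma W_i^{-1}.$$
Both $y$ and $ny/p$ are at most $L^{-10}$. The following bounds hold outside a negligible event.

The singular value bounds give $\|B_0-I\|\le C\sqrt y$. On this event, $\|B_0-I\|_F^2$ and ${\rm tr}(B_0^2-B_0)$ agree with functions of the data having Lipschitz constants $Cy$ and $C\sqrt y$. They are therefore within $CLy$ and $CL\sqrt y$ of their medians. The second median is zero by the choice of $\gamma$. As $B_0$ is orthogonally invariant, concentration on $SO(p)$ gives
$$|{\rm tr}\{(B_0^2-B_0)\Delta\}|\le CL\|\Delta\|_F/\sqrt p .$$

The whitened sample has covariance $B=B_0^{1/2}(I+\Delta)B_0^{1/2}$. For $E=B-I$,
$$\|E\|_F^2=\|B_0-I\|_F^2+2{\rm tr}\{(B_0^2-B_0)\Delta\}+\|B_0^{1/2}\Delta B_0^{1/2}\|_F^2 .$$
The conditional mean of $H(B^{1/2}Z)$ is $(n-1)\|E\|_F^2/(2p)$. It therefore equals $\mu+o(1+\mu)$ plus a constant not depending on $\Delta$.

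The second and fourth chaos parts of $H(B^{1/2}Z)-H(Z)$ have total $L^2$ norm at most
$$C\Big(\frac{\sqrt n}p\|B\|\|E\|_F+\frac{\|E\|_F}{\sqrt p}+\frac{\|E\|_F^2}p\Big)\le CL^{-5}(1+\mu).$$
Here we used $\|B\|\le C(1+\|\Delta\|_F)$ and $\|E\|_F\le C(\sqrt{py}+\|\Delta\|_F)$. Hypercontractivity costs a factor $L^4$. Hence, uniformly in $\Delta$ and outside a negligible event,
$$T_i=H(Z)+\mu+o(1+\mu).\tag{C.2}$$

**Step 3: size and power.** Under $H_0$, the sum in (2.1) has variance at most $2b\Pi_t$. By Chebyshev's inequality, the size is at most $2bLe^{-2\sqrt L}\to0$.

Under the alternative, no batch contains two outliers with probability $1-O(bK^2/q)\to1$. Take $t$ from Lemma A.3, and put $\bar\pi=2\pi_0+q^{-2}$. By (C.1) and (C.2), each null term has mean at most $\bar\pi$, and each outlier's term has mean at least $(1-o(1))\pi_1$.

The batches without outliers contribute at least
$$\Pi_t-2bK\bar\pi-O_P(\sqrt{bq\bar\pi}),$$
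and $2bK\bar\pi\le\sqrt{q\bar\pi}$. If $\beta<1$, the independent terms of the outliers contribute at least $K\pi_1/2$ with probability tending to one. Lemma A.3 then gives (2.1). If $\beta=1$, the single outlier's term tends to $1$ in probability, while the right side of (2.1) tends to $0$.

**Step 4: the lower bound.** Consider the outliers of Assumption 2. On the event of Lemma A.5, ${\rm tr}\,g(Y)$ in (A.4) agrees with a function of $Z$ having Lipschitz constant $\prec(np)^{-1/2}$. Couple the two laws through $Z=(I+\Delta_i)^{1/2}Z_0$, so that $\|Z-Z_0\|_F\prec\sqrt{\kappa np}$. Under both laws, ${\rm tr}\,g(Y)$ is then within $o(1)$ of one constant outside a negligible event.

Next,
$$\|Y\|_F^2-2(n+1){\rm tr}Y=2npH+\sum_jY_{jj}^2-4{\rm tr}Y+n(n-1)p .$$
Given $\Delta_i$, the $Y_{jj}^2$ are independent with $L^2$ norm $O(p)$. So their sum is at most $Cnp$ outside a negligible event. Thus, on an event $\mathcal G$ whose complement is negligible under both laws,
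$$|H|\le L^C,\qquad\log\ell=c_q+\mu H+o(L),\qquad\mu=\frac{np}{2\omega}\sim\sqrt{2\rho L}.$$

By (C.1), $P_0(H\ge\mu)\ge e^{-\mu^2/2-o(L)}$. Since $\mathbb E_0\ell=1$, we get $c_q\le-\mu^2/2+o(L)$. Applying (C.1) to a truncated linear function now gives
$$\mathbb E_0[\ell^\alpha;\mathcal G]\le q^{\rho\alpha(\alpha-1)+o(1)}.$$
Lemma A.4 proves Theorem 2.2(b), even for known $\Sigma$.

Finally, by Lemma A.5, all $K$ random outliers have $\|\Delta_i\|_F^2\sim\kappa p\sim(2p/n)\sqrt{2\rho L}$ with probability tending to one. Increasing $\rho$ slightly in Step 4 gives the lower bound of Theorem 2.3. Decreasing it slightly in Step 3 gives Theorem 2.2(a). ∎

## Appendix D: Proof of Theorem 2.2 in Case II

### D.1 Reduction to Haar blocks

Consider a batch of $b$ populations, and now write $N=nb$. Then $b$ exceeds every power of $L$, and $N\le3Lp$. The truncation of the weights ensures that $\|M\|^2\prec N$ always holds.

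Let $Z=\Sigma^{-1/2}X$ and $A=V^{\mathsf T}Z^{\mathsf T}ZV$. The diagonal of $A$ is $a$. Choose the signs of the eigenvectors, and a basis of the null space, at random. Under $H_0$, $V$ is then Haar and independent of $(\lambda,A)$. Put
$$A_1=\frac{NA^\circ}{\sqrt2\,\|A^\circ\|_F},\qquad A_3=V^{\mathsf T}MV .$$
Note that $A_3$ depends only on $\lambda$.

The singular value bounds, the Poincaré inequality and hypercontractivity give
$$\|A_1\|^2\prec N,\qquad{\rm tr}A-pN\prec\sqrt{pN},\qquad\frac{\|A^\circ\|_F^2}{pN^2}-1\prec\frac1N.\tag{D.1}$$
When these bounds hold, the matrix $G$ of Section A.3 for population $i$ is
$$G_i=(1+\delta_1)M_{1,ii}+\delta_2I_n,\qquad\delta_1\prec N^{-1},\quad\delta_2\prec N^{-1/2}.$$
For tame $\psi$, the function $\psi\circ T$ has gradient $\prec1$ and derivative $\prec n$ along dilations. Hence
$$\psi(T(G_i))-\psi(T(M_{1,ii}))\prec b^{-1/2}.\tag{D.2}$$
Let $\Gamma$ be a standard normal symmetric matrix. Lemma A.2 with $k=1$ now gives
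$$\mathbb E_0e^{\psi(T(G))}=e^{O(\delta)}\mathbb Ee^{\psi(T(\Gamma))}+O(e^{-L^2}),\qquad\delta\prec b^{-1/2}.\tag{D.3}$$

We next simplify the outlier law. Let $\ell_{u,D}\le\ell_u$ be a truncation that equals $\ell_u$ up to $L^D$, is constant beyond $L^D+1$, and has a tame logarithm. Put $\tilde\ell=\ell_{\kappa,D}$ and
$$\mathcal G=\{T(G)\le L^D,\ \|G\|+|{\rm tr}G|\le L^C\sqrt n\}.$$
Choose $D$ large, and then $C$ large.

By Lemma A.5, $\mathcal G^c$ is negligible under $Q$. It is also negligible under the measure $\tilde\ell(T(G))P_0$. For the first condition in $\mathcal G$, this follows from (D.3) applied to $\tilde\ell f_t$ with $t=L^D$. For the second, use Lemma A.5 and $\sup\tilde\ell\le\exp(L^{D+1})$.

On $\mathcal G$, expansion (A.4) gives
$$\log\ell={\rm const}+\log\tilde\ell+O(L^{C'}\sqrt{n/p}).$$
By (D.3), $\mathbb E_0\tilde\ell-1\prec b^{-1/2}$, so the constant is $\prec b^{-1/2}$.

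Replace $\ell$ by $\tilde\ell$ on $\mathcal G^c$ and renormalize. This changes the law under $H_1$ by $o(1)$ in total variation. We may therefore assume that, everywhere,
$$\log\ell-\log\tilde\ell(T(G))\prec b^{-1/2}.\tag{D.4}$$

Let $\mathcal A$ be the event that the bounds (D.1) hold and
$$\|\xi-a\|^2/(pN^2)+|\hat\theta-\theta_0|\le\delta_q .$$
By Proposition 2.1, $\mathbb P_0(\mathcal A)\to1$ for some $\delta_q\to0$. This remains true with several batches, because then $\theta_0=1$ and the value of $\theta$ for each batch also tends to $1$.

The event $\mathcal A$ depends only on $(\lambda,A)$. On it, $c_{11}=1$. If $\theta_0>0$, then also $c_{33}=1$ and $c_{13}\to\sqrt{\theta_0}$.

Let $S$ be a set of $k$ outliers in the batch, with $k$ as in Lemma A.2. By (D.2) and (D.4), their likelihood ratio $\ell_S$ satisfies
$$\log\ell_S\le kL^C\ \text{ always},\qquad\ell_S=e^{o(1)}\prod_{i\in S}\tilde\ell(T(M_{1,ii}))\ \text{ on }\mathcal A.\tag{D.5}$$

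### D.2 Size and power

**Size.** The gradient of $\sum_if_t(T_i)$ on $SO(N)$ is a multiple of $[M,D]$. Here $D$ is block diagonal, with blocks
$$D_i=f_t'(T_i)\sqrt{2/d}\,M_{ii},\qquad\|D_i\|_F\prec f_t(T_i).$$
The Poincaré inequality, summed over batches, shows that the conditional null variance is $\prec\Pi_t$. The size is therefore at most $L^Ce^{-2\sqrt L}\to0$, for every $\Sigma$.

For the power we have $\theta_0>0$. Take $t$ from Lemma A.3, and put $\bar\pi=2\pi_0+q^{-2}$. Since $c_{33}\le1$ always, Lemma A.2 shows that the conditional null mean $\pi$ of each term is at most $\bar\pi$.

Outside a negligible event, each batch contains $k\le L^2(1+b\varepsilon)$ outliers. Then $k/\sqrt b\prec b^{1/2-\beta}$, as Lemma A.2 requires. Condition on such positions of the outliers.

**The outlying populations.** By (D.5) and Lemma A.2, $\mathbb E_0[\ell_S\mid\lambda,A]\to1$ uniformly on $\mathcal A$. Hence $\mathbb P_1(\mathcal A)\to1$. With probability tending to one, at least half of the outliers lie in batches where $\mathcal A$ holds.

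In the normal model of Lemma A.2, tilting by $\ell_\kappa(T(\Gamma_1))$ gives $\Gamma_1$ variance $1+\kappa$. It therefore gives $\Gamma_3$ variance $1+u$, where $u=c_{13}^2\kappa\sim\theta_0\kappa$. Put
$$\pi'=\mathbb Ef_t(T(\sqrt{1+u}\,\Gamma))\ge(1-o(1))\pi_1 .$$
On $\mathcal A$, Lemma A.2 gives, for distinct $i,j\in S$,
$$\mathbb E_1[f_t(T_i)\mid\lambda,A]\sim\pi',\qquad\mathbb E_1[f_t(T_i)f_t(T_j)\mid\lambda,A]\sim\pi'^2 .$$

If $\beta=1$, the outlier's term tends to $1$ and the right side of (2.1) tends to $0$, which finishes that case. If $\beta<1$, Chebyshev's inequality and independence of the batches show that the outliers contribute at least $K\pi_1/4$ with probability tending to one.

**The regular populations.** We must show that the outliers do not depress the other scores. Let $V_S$ denote the rows of $V$ belonging to $S$, and put
$$\Psi=\mathbb E\Big[\sum_{j\notin S}f_t(T_j)\ \Big|\ \lambda,V_S\Big].$$
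Under both hypotheses, the remaining rows are conditionally Haar on the orthogonal complement of $V_S$. Thus $\Psi$ is an average over Haar rotations $O$ of these rows.

The gradient of $\Psi$ is a multiple of $[M,\bar D]$, where $\bar D=\mathbb E_O[O^{\mathsf T}D^OO]$. Here $D^O$ is the matrix $D$ evaluated at $M^O=OMO^{\mathsf T}$, with its blocks in $S$ set to zero. By invariance of $\Psi$, the $S^c\times S^c$ block of $[M,\bar D]$ vanishes. So this matrix has rank at most $2kn$.

The scalar part of $M_{S^cS^c}$ has norm at most $2k\|M\|/b\prec\sqrt n$. The block norm bound in the proof of Lemma A.2 therefore gives $\mathbb E_O\|M^O_{jj}\|^4\prec n^2$. For a unit vector $x$ and a block $j\notin S$, we also have $\mathbb E_O|(Ox)_j|^8\le Cb^{-4}$. By Hölder's inequality,
$$|x^{\mathsf T}\bar Dx|\le\frac{CL}n\sum_{j\notin S}\mathbb E_O\big[f_t(T(M^O_{jj}))\,\|M_{jj}^O\|\,|(Ox)_j|^2\big]\prec\sqrt{\frac{\Psi}{nb}} .$$
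Consequently $|\nabla\sqrt\Psi|\prec\sqrt{Nk/b}$.

Apply concentration under $H_0$ with exceptional probability $\exp(-kL^{C'})$. By the first bound in (D.5), outside an event that is negligible under $H_1$,
$$\big|\sqrt\Psi-\sqrt{(b-k)\pi}\big|\le L^Ck/\sqrt b .$$
Let $\Psi_+$ be the sum of $\Psi$ over all batches. Then
$$\Psi_+\ge\Pi_t-L^CK\sqrt{\bar\pi}\ge\Pi_t-L^C\sqrt{q\bar\pi}.$$

By the Poincaré inequality for $O$, the sum over the regular populations has conditional variance $\prec\Psi_+$. The function $x\mapsto(x-L^C\sqrt x)_+$ is nondecreasing. So, with a larger $C$, this sum is at least $\Pi_t-L^C\sqrt{q\bar\pi}$ with probability tending to one. Adding the outliers' contribution and using Lemma A.3 gives (2.1). This proves part (a).

### D.3 The lower bound

Choose $\alpha\in(1,2]$ with $1+\Lambda(\alpha)<\alpha\beta$.

If $p=o(nq)$, then $\theta_0=1$, and (D.3) and (D.4) give $\mathbb E_0\ell^\alpha\le q^{\Lambda(\alpha)+o(1)}$. Lemma A.4 applies. We may thus assume $p\ge cnq$, so that there is a single batch.

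Averaging a test over rotations of the data preserves its risk and makes it a function of $X^{\mathsf T}X$. It suffices to show that the likelihood ratio of $(\lambda,V)$ tends to $1$ in $L^1$. Put $u=\theta_0\kappa$ and $\chi=(1+\varepsilon\ell_{u,D+2})^{-1}$, whose logarithm is tame. Define
$$\mathcal L(A)=1_{\mathcal A}\binom qK^{-1}\sum_{|S|=K}\ell_S\prod_{i\in S}\chi(T_i),\qquad\bar{\mathcal L}=\mathbb E_0[\mathcal L(A)\mid\lambda,V].$$
Then $\bar{\mathcal L}$ is at most that likelihood ratio. We show that $\mathbb E_0\bar{\mathcal L}\to1$ and $\limsup\mathbb E_0\bar{\mathcal L}^2\le1$.

Let $A'$ be a conditionally independent copy of $A$ given $(\lambda,V)$, and let $A_2$ be its normalized traceless part. Then $V$ is independent of $(\lambda,A,A')$, and
$$\mathbb E_0\bar{\mathcal L}^2=\mathbb E_0\,\mathcal L(A)\mathcal L(A').$$

Suppose $\mathcal A$ holds for both copies. Both diagonals are close to $\xi$, so they contribute $\theta_0+o(1)$ to $c_{12}$.

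The conditional law of $A'$ and the event $\mathcal A$ are invariant under conjugation by diagonal sign matrices. Inserting random signs turns the off-diagonal contribution to $c_{12}$ into a centered Rademacher quadratic form. Its matrix is the off-diagonal part of the Hadamard product $2N^{-2}A_1\circ A_2$, which has operator norm $\prec1/N$. By the Hanson–Wright inequality, this contribution exceeds $1/L$ in absolute value with probability at most $2\exp(-N/L^C)$.

This exceptional event can be ignored, because $\mathcal L\le\exp(KL^C)$ and $K\le2\sqrt N$. We may therefore assume that
$$c_{12}\to\theta_0,\qquad\text{and, if }\theta_0>0,\quad c_{13},c_{23}\to\sqrt{\theta_0}.\tag{D.6}$$

Now apply (D.5) and Lemma A.2, conditionally on $(\lambda,A,A')$, to the at most $2K$ blocks in $S\cup S'$. Up to a factor $1+o(1)$ and an additive $o(1)$, both moments can be computed from independent normal triples.

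For one such triple, write $\Gamma_j$ in place of $T(\Gamma_j)$ as an argument. We claim that
$$\begin{aligned}\mathbb E\,\ell_\kappa(\Gamma_1)\ell_u(\Gamma_3)^{\alpha-1}&=q^{\Lambda(\alpha)+o(1)},\\ \mathbb E\,\ell_\kappa(\Gamma_1)\ell_\kappa(\Gamma_2)\ell_u(\Gamma_3)^{\alpha-2}&=q^{\Lambda(\alpha)+o(1)}.\end{aligned}\tag{D.7}$$
At the limiting correlations in (D.6), $\Gamma_1$ and $\Gamma_2$ are conditionally independent given $\Gamma_3$, and $\mathbb E[\ell_\kappa(\Gamma_j)\mid\Gamma_3]=\ell_u(\Gamma_3)$. Both expectations then equal $\mathbb E\ell_u^\alpha$. If $\theta_0=0$, then $\ell_u\equiv1$ and $\Gamma_3$ plays no role.

For general correlations, each expectation is the $d$th power of a three-dimensional normal integral $g(\kappa,c)$. This integral is finite and analytic near the limiting parameters. Since the variances equal one, $g(0,c)=1$ and $\partial_\kappa g(0,c)=0$. Hence $\kappa^{-2}\log g$ is continuous there, including at $\kappa=0$. As $d\kappa^2\sim4\rho L$, the claim follows.

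The truncations affect these calculations negligibly. Indeed, $\mathbb E(\ell_\kappa-\tilde\ell)=O(e^{-L^2})$, and the chi-square tail gives
$$(\sup\tilde\ell)^2\,\mathbb P\{T(\Gamma_3)>L^{D+2}\}=O(e^{-L^2}).$$
Since $q\varepsilon^\alpha q^{\Lambda(\alpha)+o(1)}\to0$, inequalities (A.2) and (D.7) yield
$$1-o(1/K)\le\mathbb E\,\tilde\ell(\Gamma_j)\chi(\Gamma_3)\le1\quad(j=1,2),$$
$$\Upsilon:=\mathbb E\,\tilde\ell(\Gamma_1)\tilde\ell(\Gamma_2)\chi(\Gamma_3)^2=o\Big(\frac1{K\varepsilon}\Big).$$
The first line gives $\mathbb E_0\bar{\mathcal L}\to1$. As in (A.3), the two lines together give
$$\mathbb E_0\bar{\mathcal L}^2\le(1+o(1))\sup\,(1+\varepsilon\Upsilon)^K+o(1)\to1,$$
where the supremum is over the correlations allowed in (D.6). This proves part (b). ∎
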